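# Local Signal Adaptivity at the Detection Threshold: Near-Optimal Feature Learning and a Super-Polynomial Gap to Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Karp, Winston, Li and Singh (2021) studied images in which one signal patch is hidden among $k$ Gaussian patches of standard deviation $\sigma=\log k/\sqrt k$. They proved that SGD trains a one-filter convolutional network to error $0.01$, and that the associated tangent kernel fails at constant width. We show that the same network and algorithm succeed in polynomial time up to the noise level $1/\sqrt{2\log k}$, and that this threshold is sharp, including its constant. The error reached is optimal for the architecture, up to a polylogarithmic factor and an arbitrarily small inverse polynomial. When the signal patch is also noisy, the same comparison holds against the Bayes error. For that distribution, within a constant factor of the threshold, we prove that the convolutional tangent kernel has classification error at least $1/2-o(1)$ unless its width is $k^{\Omega(\log k)}$. The infinite-width kernel needs $k^{\Omega(\log k)}$ samples. Neither lower bound restricts the coefficients of the predictor.

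## 1 Introduction

The label of an image is often decided by a small region whose position varies. Karp et al. [2021] proposed that convolutional neural networks (CNNs) outperform fixed kernels partly because training teaches them to suppress everything outside that region. They named this *local signal adaptivity*.

Their proof covers one noise level, a logarithmic factor above the level at which a linear classifier already works. Their separation is between one trained filter and a constant number of fixed ones. They asked whether higher noise can be handled, and whether a gap can be proved against the infinite-width convolutional neural tangent kernel (CNTK).

**Our setting:** We keep their network, logistic loss, small random initialization, fresh mini-batches and ratio of learning rates. We treat both their distribution, in which the signal patch is clean, and the variant of Lahoti et al. [2024], in which it is as noisy as the other patches.

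**Our result:** Write $\sigma=1/\sqrt{2\beta\log k}$. For fixed $\beta<1$, every choice of network parameters has error at least $1/2-o(1)$. For fixed $\beta>1$, polynomially many SGD steps reach error $k^{-e(\beta)+o(1)}$, where

$$
e(\beta)=\begin{cases}\beta-1&\text{clean signal patch},\\ (\sqrt\beta-1)^2&\text{noisy signal patch},\ \beta\le4,\\ \beta/2-1&\text{noisy signal patch},\ \beta\ge4.\end{cases}\tag{1}
$$

The first exponent is the best the architecture allows, and the other two are the best any classifier can achieve. The tolerated noise is larger than in Karp et al. by a factor of order $\sqrt k/\log^{3/2}k$. With a noisy signal patch, the CNTK needs quasi-polynomial width or sample size to obtain any constant advantage over guessing.

## 2 Related work

**Learning a signal patch.** The closest result is Theorem 1 of Karp et al. [2021]. Lahoti et al. [2024] compare the sample complexity of convolutional, locally connected and fully connected networks. Their upper bound uses two gradient steps and sets the bias by hand so that it removes the noise patches. Xiang and Chakraborty [2026] analyze gradient flow for sum-pooled CNNs, with a convergence result that assumes noise orthogonal to the signal. Here the difficulty is the noise *along* the signal, and the bias has to be learned.

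**Representation vs. training.** The scale $\sqrt{2\log k}$ is classical in sparse detection [Donoho and Jin, 2004]. Barnfield et al. [2025] show that an attention classifier can *represent* an accurate rule above this signal strength. Their training analysis holds the sequence length fixed. Oymak et al. [2023] analyze a few gradient steps for attention when a constant fraction of tokens are relevant and are marked by a context vector. We know of no earlier proof that gradient training reaches the sharp threshold or the optimal error exponent.

**Kernel lower bounds.** Yehudai and Shamir [2019] and Ghorbani et al. [2021] prove lower bounds for random features and tangent kernels in squared loss. Such bounds do not control classification error, since a predictor can have the right sign almost everywhere and still take huge values on rare inputs. Kamath et al. [2020] discuss the difficulty of the 0-1 loss for general feature maps. Our bound is in 0-1 loss and applies to sum-pooled kernels.

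**Techniques.** Tracking the distance to a reference predictor through convexity of the loss is standard; see Ji and Telgarsky [2020] and Frei and Gu [2021]. Pairing a noise value with its negative is used by Karp et al. Splitting ridge functions into a low-degree part and nearly orthogonal remainders follows Ghorbani et al. We add a comparison between networks with different thresholds, a barrier for the learned threshold, and a truncated form of the splitting that needs no moment assumptions.

## 3 Problem setup

**Relevant problem parameters.** An input $X=(X_1,\dots,X_{k+1})$ has patches in $\mathbb R^d$. The signal is an unknown unit vector $\mathbf w_\star$, the noise level is $\sigma$, and $\mu=1/\sigma$.

**Data distribution.** Let $y$ be uniform on $\{\pm1\}$, and let $\xi_0,\dots,\xi_k$ be independent standard Gaussian vectors, independent of $y$. For $\nu\in\{0,1\}$, the distribution $\mathcal D_\nu$ has one patch equal to $y\mathbf w_\star+\nu\sigma\xi_0$. The other patches are $\sigma\xi_1,\dots,\sigma\xi_k$. The position of the signal patch is arbitrary. Thus $\mathcal D_0$ is the distribution of Karp et al., and $\mathcal D_1$ with a uniform position is that of Lahoti et al.

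**CNN architecture.** For $\theta=(\mathbf w,b)$,

$$
f_\theta(X)=\sum_{i=1}^{k+1}\Big[\mathrm{ReLU}(\langle \mathbf w,X_i\rangle+b)-\mathrm{ReLU}(-\langle \mathbf w,X_i\rangle+b)\Big].
$$

**Training algorithm.** Let $\ell(x)=\log(1+e^{-x})$ and $L(\theta)=\mathbb E\,\ell(yf_\theta(X))$.

> **Algorithm 1** (mini-batch SGD, as in Karp et al.). Start from $b_0=0$ and $\mathbf w_0\sim\mathcal N(0,\sigma_0^2I_d)$. For $t=0,\dots,T-1$, average the gradient of $\ell(yf_{\theta_t}(X))$ over $n$ fresh examples to obtain $(g_{\mathbf w},g_b)$, and set
> $$\mathbf w_{t+1}=\mathbf w_t-\eta g_{\mathbf w},\qquad b_{t+1}=b_t-(\eta/k)g_b.$$
> Return $f_T=f_{\theta_T}$.

**Additional notation.** Set $\mathrm{err}(F)=\Pr[yF(X)<0]+\frac12\Pr[F(X)=0]$. Let $\mathrm{OPT}_0=\inf_\theta\mathrm{err}(f_\theta)$ under $\mathcal D_0$. Let $\mathrm{OPT}_1$ be the Bayes error under $\mathcal D_1$ with a uniform position. The Bayes error under $\mathcal D_0$ is zero and uninformative, because the signal is almost surely the only patch of norm exactly one.

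The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z,Z_0,Z_1,\dots$ are independent standard normals. The letter $C$ denotes an absolute constant that may change from line to line.

## 4 Neural network results

Put $K=k\log k$ and $h_0=\sqrt{2\log K}$. Define $B_0(\mu)=B_1(\mu)=1$ for $\mu\le h_0$, and otherwise

$$
B_0(\mu)=Ke^{-\mu^2/2},\qquad B_1(\mu)=\begin{cases}e^{-(\mu-h_0)^2/2}&h_0<\mu\le2h_0,\\ Ke^{-\mu^2/4}&\mu\ge2h_0.\end{cases}
$$

**Theorem 1** (Main result). *For every $A\ge1$ there are $k_0$ and choices $\eta,\sigma_0=1/\mathrm{poly}(k)$ and $n,T=\mathrm{poly}(k)$, depending only on $A$ and $k$, with the following property. For all $k\ge k_0$, $d\le k^A$, $\sigma\ge k^{-1/2}$ and $\nu\in\{0,1\}$, with probability at least $1-e^{-k}$, Algorithm 1 returns a network with*

$$
\Pr_{\mathcal D_\nu}[yf_T(X)\le0]\le C\big(B_\nu(\mu)+k^{-A}\big).
$$

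At $\sigma=\log k/\sqrt k$ this gives error $O(k^{-A})$ in place of $0.01$. The algorithm does not need to know $\sigma$. The next theorem shows that the bound is nearly tight.

**Theorem 2** (Optimality). *Let $\nu\in\{0,1\}$.*

1. *For each $A\ge1$ and all large $k$, we have $B_\nu(\mu)\le(\log k)^C\,\mathrm{OPT}_\nu+k^{-A}$ for every $\mu$.*
2. *If $\mu\le(1-c)\sqrt{2\log k}$ for a fixed $c>0$, then $\mathrm{OPT}_\nu=1/2-o(1)$.*
3. *If $\mathrm{OPT}_1\to0$, then $\mu-\sqrt{2\log k}\to\infty$, and hence $B_1(\mu)\to0$.*

Theorem 1 and part 1 give

$$
\mathrm{err}(f_T)\le(\log k)^C\,\mathrm{OPT}_\nu+Ck^{-A}.
$$

Taking $A>e(\beta)$ yields (1). By part 3, under $\mathcal D_1$ with $\sigma\ge k^{-1/2}$, the error of SGD tends to zero whenever that of any classifier does.

The full proofs are in Appendix A. They rest on three lemmas about the normalized threshold $\tau=-b/(\sigma\|\mathbf w\|)$. Let $\varepsilon=B_\nu(\mu)+k^{-A}$. We construct a reference network $\theta^\star$ with normalized threshold close to a level $h$ and loss $O(\varepsilon)$.

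**Learning the signal direction.** Near the origin, the population gradient points along the signal. Later population steps never increase the angle to it.

**Lemma 1** (Sketched). *During an initial phase, $\mathbf w_t\approx(\eta t/2)\mathbf w_\star$ and $\tau_t=o(1)$.*

**Learning to threshold out the noise.** A noise patch that passes the current threshold but not the reference threshold can only help, on average, to move the parameters toward $\theta^\star$. This holds however many such patches there are.

**Lemma 2** (Sketched). *If $\mathbf w$ is aligned with $\mathbf w_\star$ and $-1\le\tau\le h$, then $\langle\nabla L(\theta),\theta-\theta^\star\rangle\ge L(\theta)-O(\varepsilon)$.*

**Keeping the signal.** Near the detection threshold, the signal barely exceeds the largest noise value, so a small overshoot of $\tau$ could remove it. The dynamics prevent this.

**Lemma 3** (Sketched). *If the trajectory reaches $\tau\approx h$ while $L>6\varepsilon$, then both $b$ and $\|\mathbf w\|$ increase, so $\tau$ decreases.*

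The distance to $\theta^\star$ therefore falls steadily until the loss is $O(\varepsilon)$.

## 5 Kernel results

We consider two classes of predictors.

**Finite width.** Given independent $\mathbf w_j^{(0)}\sim\mathcal N(0,\sigma_0^2I_d)$, the width-$M$ CNTK of Karp et al. consists of the functions

$$
F(X)=\sum_{i=1}^{k+1}\sum_{j=1}^M\langle \mathbf w_j,X_i\rangle\,\mathbf 1\{|\langle \mathbf w_j^{(0)},X_i\rangle|+b_j\ge0\},\tag{2}
$$

with arbitrary weights $\mathbf w_j$ and biases $b_j$.

**Infinite width.** Let $\kappa(x,x')$ be any Borel function of $\langle x,x'\rangle$, $\|x\|$ and $\|x'\|$. Given $M$ training examples, consider

$$
F(X)=c_0+\sum_{l=1}^Mc_l\sum_{i,i'}\kappa\big(X_i,X^{(l)}_{i'}\big),\tag{3}
$$

with arbitrary coefficients. This includes kernel regression and support vector machines for the infinite-width limit of (2) with biases independent of the filters. It also includes the tangent kernel of a Gaussian-initialized deep network applied to each patch and then summed.

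**Theorem 3.** *For every $A\ge1$ there are $c>0$ and $k_0$ such that the following holds under $\mathcal D_1$. Let $k\ge k_0$, $k^{1/A}\le d\le k^A$, $\sigma\ge k^{-c}$ and*

$$
M\le d^{\,c\log k/\log(2+\mu^2/\log k)}.
$$

*With probability at least $1-e^{-k^c}$ over the initialization in (2), or the training examples in (3), every predictor of that form has $\mathrm{err}(F)\ge1/2-k^{-c}$.*

The bound on $M$ is super-polynomial whenever $\sigma=k^{-o(1)}$. It is $k^{\Omega(\log k)}$ in the regime of (1), where one trained filter attains the Bayes exponent. The proof is in Appendix B.

**Remark.** Theorem 3 is false for $\mathcal D_0$. In (2), take $\mathbf w_1=-\mathbf w_2=\mathbf w_\star$, $b_1=0$ and $b_2=-2|\langle \mathbf w_2^{(0)},\mathbf w_\star\rangle|$. Only patches in a thin slab containing $\pm\mathbf w_\star$ then contribute. For a typical initialization, a noise patch lies in this slab with probability $O(1/(\sigma\sqrt d))$. Two channels therefore suffice when $\sigma^2d\gg k^2$.

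## 6 Conclusion

The CNN of Karp et al. learns to denoise up to the sharp noise threshold, with the optimal error exponent. When all patches are noisy, its advantage over the CNTK is super-polynomial in classification error, at both finite and infinite width. We have not optimized the polynomials in Theorem 1, and Theorem 3 does not cover arbitrary feature maps. Both are natural directions for further work.

## References

- N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.
- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
- J. Duoandikoetxea. Reverse Hölder inequalities for spherical harmonics. *Proc. AMS* 101, 1987.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- S. Frei, Q. Gu. Proxy convexity: a unified framework for the analysis of neural networks trained by gradient descent. *NeurIPS*, 2021.
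- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- S. Karp, E. Winston, Y. Li, A. Singh. Local signal adaptivity: provable feature learning in neural networks beyond kernels. *NeurIPS*, 2021.
- A. Lahoti, S. Karp, E. Winston, A. Singh, Y. Li. Role of locality and weight sharing in image-based tasks: a sample complexity separation between CNNs, LCNs, and FCNs. *ICLR*, 2024.
- S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. *ICML*, 2023.
- B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
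- W. Xiang, S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

# A Full proofs for Section 4

Throughout, $k$ is sufficiently large in terms of $A$.

## A.1 Simplifying calculations and notation

For $\mathbf w\ne0$, put

$$
u=\mathbf w/\|\mathbf w\|,\quad \rho=\langle u,\mathbf w_\star\rangle,\quad m=\rho\mu,\quad a=\sigma\|\mathbf w\|,\quad\tau=-b/a.
$$

Let $Z_i=y\langle u,\xi_i\rangle$ and $V=m+\nu Z_0$. Define

$$
S(z)=(z-\tau)_+-(-z-\tau)_+,\qquad S'(z)=\mathbf 1_{z>\tau}+\mathbf 1_{-z>\tau},\qquad s(z)=\mathbf 1_{z>\tau}-\mathbf 1_{-z>\tau}.
$$

The function $S$ is odd, nondecreasing and 2-Lipschitz. With sums over $1\le i\le k$, set

$$
H=S(V)+\sum_iS(Z_i),\quad G=VS'(V)+\sum_iZ_iS'(Z_i),\quad N=s(V)+\sum_is(Z_i).
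$$

Then $yf_\theta=aH$. Write $\psi=-\ell'(aH)=1/(1+e^{aH})$.

We use $\nabla L$ for the expected per-example gradient, with $\mathrm{ReLU}'(0)=0$. The components of the $\xi_i$ orthogonal to $u$ are centered and independent of all the $Z_i$. Hence

$$
-\nabla_bL=\mathbb E[\psi N],\qquad-\nabla_{\mathbf w}L=\sigma\mathbb E[\psi G]\,u+\mathbb E[\psi S'(V)]\,(\mathbf w_\star-\rho u).\tag{4}
$$

**The reference network.** Let $\varepsilon=B_\nu(\mu)+k^{-A}$. We may assume $\varepsilon\le e^{-10}$, since otherwise Theorem 1 is trivial. Thus $h_0<\mu\le\sqrt k$.

Put $\bar\mu=\min\{\mu,(A+2)h_0\}$, so that $B_\nu(\bar\mu)\le\varepsilon$. If $\nu=1$ and $\bar\mu<2h_0$, take $\alpha=\bar\mu-h_0$ and $h=h_0$. Otherwise take

$$
\alpha=\frac{\bar\mu}{1+\nu},\qquad h=\frac\alpha2+\frac{\log K}{\alpha}.
$$

In both cases $\alpha\ge1$, $h\ge h_0$, and $\alpha,h=O_A(\sqrt{\log k})$. Moreover,

$$
\mathbb E[e^{\alpha(Z-h)};Z>h]\le1/K,\qquad e^{-\alpha(\mu-h)+\nu\alpha^2/2}\le\varepsilon.\tag{5}
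$$

For the first inequality, bound the expectation by $\mathbb Ee^{h(Z-h)}$ in the first case, where $\alpha\le h$, and by $\mathbb Ee^{\alpha(Z-h)}$ in the second. Each equals $1/K$. For the second inequality, replacing $\mu$ by $\bar\mu$ gives exactly $B_\nu(\bar\mu)$. In particular, $\mu-h\ge10/\alpha$.

Set

$$
\bar h=h+1/k,\qquad\theta^\star=(\alpha\mu\,\mathbf w_\star,\,-\alpha\bar h),\qquad\|\theta\|_*^2=\|\mathbf w\|^2+kb^2.
$$

Then $\|\theta^\star\|_*^2\le k\alpha^2(1+\bar h^2)<k^2$.

**Hyperparameters.** Take $\eta=k^{-C_1}$ and $T=\lceil k^{A+2}/\eta\rceil$, where $C_1$ is sufficiently large in terms of $A$.

For every $\theta$, the per-example gradient has norm at most $2\sum_i(\|X_i\|+1)$. This is sub-Gaussian with polynomially bounded parameter. Since the batches are fresh, Hoeffding's inequality and a union bound show that, for polynomially large $n$ and $1/\sigma_0$, the following hold with probability at least $1-e^{-k}$:

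- $\|\mathbf w_0\|\le\eta^2$ and $\langle\mathbf w_0,\mathbf w_\star\rangle\ne0$;
- every mini-batch gradient is within $\eta^2$ of $\nabla L(\theta_t)$.

We work on this event. From now on, $\mathrm{poly}(k)$ denotes a polynomial whose degree depends on $A$ but **not** on $C_1$.

## A.2 Neural network upper bound proofs

### A.2.1 Initial growth

**Lemma 1** (Full). *Let $t_1=\lceil k^{-3}/\eta\rceil$. Then $\mathbf w_1=\frac\eta2\mathbf w_\star+O(\eta^2)$ and $k|b_1|\le\eta/2+O(\eta^2)$. For $1\le t\le t_1$,*

$$
\Big\|\mathbf w_t-\frac{\eta t}2\mathbf w_\star\Big\|\le\frac{\eta t}{10},\qquad|b_t|\le\frac{\eta t}k.\tag{6}
$$

*At these iterates, $|\tau|\le3/\sqrt k$ and $\sigma\mathbb E[\psi G]-\rho\,\mathbb E[\psi S'(V)]=o(1)$.*

*Proof.* The variables $H,G,N$ have $L^2$ norm $O(\sqrt k)$, because $|m|\le\sqrt k$ and the noise summands are independent and centered. Since $|\psi-1/2|\le a|H|/4$,

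$$
\mathbb E[\psi G]=\tfrac12\mathbb E[VS'(V)]+O(ak),\quad
\mathbb E[\psi N]=\tfrac12\mathbb Es(V)+O(ak),\quad
\mathbb E[\psi S'(V)]=\tfrac12\mathbb ES'(V)+O(ak).
$$

At $t=0$ we have $\tau=0$, $a\le\eta^2$, and $S'(V)=1$ almost surely. Thus (4) gives the claims about the first step.

Suppose (6) holds at some $1\le t\le t_1$. Then $ak=o(1)$, $|\tau|\le2.5\mu/k\le3/\sqrt k$, and $m\ge\mu/2$. Since $S'(V)=1$ when $|V|>|\tau|$, we have $\mathbb E[VS'(V)]=m+o(1)$ and $\mathbb ES'(V)=1+o(1)$. This gives the last assertion. It also gives $-\nabla_{\mathbf w}L=\mathbf w_\star/2+o(1)$ and $|\nabla_bL|\le1/2+o(1)$, which imply (6) at $t+1$. ∎

### A.2.2 Comparison with the reference network

Let $S_x$ be the soft threshold at level $x$. For $x\ge h$, (5) gives $\mathbb Ee^{-\alpha S_x(Z)}\le1+1/K$. Hence, if $m\ge\mu-1/k$,

$$
\mathbb E\exp\Big(-\alpha\Big[V-\bar h+\sum_iS_x(Z_i)\Big]\Big)\le\varepsilon e^{2\alpha/k}(1+1/K)^k\le2\varepsilon.\tag{7}
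$$

**Lemma 2** (Full). *Suppose $m\ge\mu-1/k$ and $-1\le\tau\le\bar h$. With $\hat\theta=(\alpha\mu u,-\alpha\bar h)$,*

$$
\langle\nabla L(\theta),\theta-\hat\theta\rangle\ge L(\theta)-2\varepsilon.
$$

*Proof.* By (4) and the identity $H=G-\tau N$, the left side equals

$$
\mathbb E\Big[\psi\Big(\alpha q(V)+\alpha\sum_iq(Z_i)-aH\Big)\Big],\qquad q(z)=zS'(z)-\bar h\,s(z).
$$

For $|z|>|\tau|$ we have $q(z)=z-\bar h\,\mathrm{sign}(z)$. For $|z|<|\tau|$, the value is $0$ if $\tau\ge0$ and $2z$ if $\tau<0$. In each case $q(z)\ge z-\bar h$. The boundary $|V|=|\tau|$ has probability zero, including when $\nu=0$, because $m>\bar h$.

For the noise terms, consider the odd function $r=q-S_{\bar h}$. It is nonnegative on $(0,|\tau|)$ and nonpositive on $(|\tau|,\infty)$. Also $\int_0^\infty r\phi\le0$. This is immediate if $\tau\ge0$. If $-1\le\tau<0$, the integral is at most $1-(\bar h-2)\Pr[1<Z<2]<0$.

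Since $\psi$ is nonincreasing in $Z_i$, the function

$$
\Delta(z)=\mathbb E[\psi\mid Z_i=-z]-\mathbb E[\psi\mid Z_i=z]
$$

is nonnegative and nondecreasing for $z\ge0$. Therefore

$$
\mathbb E[\psi r(Z_i)]=-\int_0^\infty r\Delta\phi\ \ge\ -\Delta(|\tau|)\int_0^\infty r\phi\ \ge\ 0.
$$

Put $Y=V-\bar h+\sum_iS_{\bar h}(Z_i)$. We have shown that the left side of the lemma is at least $\mathbb E[\psi(\alpha Y-aH)]$. By convexity of $\ell$, this is at least $L(\theta)-\mathbb E\ell(\alpha Y)$. Now use $\ell(x)\le e^{-x}$ and (7). ∎

### A.2.3 The threshold does not overshoot

**Lemma 3** (Full). *Suppose $m\ge\mu-1/k$, $h\le\tau\le\bar h$, $a\le3\alpha$ and $L(\theta)>6\varepsilon$. Then $\mathbb E[\psi N]$ and $\mathbb E[\psi G]$ are both at least $\varepsilon/\log k$.*

*Proof.* Since $S(V)\ge V-\bar h$, (7) gives $\mathbb Ee^{-\alpha H}\le2\varepsilon$. We have $\ell(rx)\le r\ell(x)$ for $r\ge1$, so $a\ge\alpha$ would imply $L\le6\varepsilon$. Thus $a<\alpha$.

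Let $\Psi=\mathbb E\psi$. Pointwise,

$$
\ell(aH)\le2\psi+(-aH)_+\le2\psi+e^{-\alpha H},
$$

and hence $\Psi\ge2\varepsilon$.

*The signal patch.* We claim that

$$
\Psi_+:=\mathbb E[\psi;V>\tau]\ge\frac{\Psi}{17\alpha},\qquad\mathbb E[|V|;V<-\tau]\le\frac\Psi k.\tag{8}
$$

Note that $m\ge\tau+1/\alpha$, so both claims are immediate if $\nu=0$.

Let $\nu=1$. On the event $\{\tau<V<\tau+1/\alpha,\ \sum_iS(Z_i)\le0\}$ we have $\psi\ge1/4$. This event has probability at least $\phi(m-\tau)/(2\alpha)$, so $\phi(m-\tau)\le8\alpha\Psi_+$. The first claim follows from

$$
\Psi-\Psi_+\le\Phi(\tau-m)\le2\phi(m-\tau).
$$

The second follows from $\mathbb E[|V|;V<-\tau]\le\phi(m+\tau)\le k^{-4}\phi(m-\tau)$.

*The noise patches.* Let $\psi_{-i}$ be $\psi$ with $S(Z_i)$ deleted from $H$. It is independent of $Z_i$ and equals $\psi$ when $|Z_i|\le\tau$. Thus $\mathbb E\psi_{-i}\le2\Psi$. When $Z_i<-\tau$, we have $\psi\le e^{\alpha(|Z_i|-\tau)}\psi_{-i}$. By (5),

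$$
\sum_i\mathbb E[\psi;Z_i<-\tau]\le\frac{2k\Psi}K=\frac{2\Psi}{\log k}.
$$

Discard the positive noise contributions to $N$ and $G$. For $G$, split the negative ones at $|Z_i|=x_0:=\sqrt{2(A+2)\log k}$. Those beyond $x_0$ contribute at most $k\phi(x_0)\le\Psi/k$ in absolute value. Together with (8), this gives

$$
\mathbb E[\psi N]\ge\Psi\Big(\frac1{17\alpha}-\frac2{\log k}-\frac1k\Big),\qquad
\mathbb E[\psi G]\ge\Psi\Big(\frac\tau{17\alpha}-\frac{2x_0}{\log k}-\frac2k\Big).
$$

Both brackets exceed $1/\log k$, because $\alpha=O_A(\sqrt{\log k})$ and $\tau\ge\sqrt{2\log k}$. ∎

### A.2.4 Small loss stays small

**Lemma 4.** *If $L(\theta_t)\le7\varepsilon$, then $L(\theta_{t+1})\le L(\theta_t)+\mathrm{poly}(k)\eta^{5/4}$.*

*Proof.* Jensen's inequality gives $\mathbb E[yf]=a\,\mathbb ES(V)\ge2$. Since $S$ is odd and 2-Lipschitz, $a\,\mathbb ES(V)\le2a|m|\le2\|\mathbf w\|$. So $\|\mathbf w\|\ge1$, and every pre-activation of a noisy patch has density at most $\mu$.

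If $\nu=0$, the pre-activations of the signal patch are at distance at least 2 from zero. To see this, suppose first that $b>0$. Then $|z|\le|S(z)|\le2|z|$ and $S(m)\le2\sqrt k$. By the Berry–Esseen theorem, $\Pr[H\le0]\ge\Phi(-2)-o(1)$, which contradicts $L\le7e^{-10}$. Hence $b\le0$, and $aS(m)\ge2$ means $\langle\mathbf w,\mathbf w_\star\rangle-|b|\ge2$.

It follows that $L$ is differentiable, with gradient (4), within distance $1/2$ of $\theta_t$. Let $\|\theta'-\theta_t\|\le r\le1/2$. A gate can differ between these two points only if a noisy pre-activation is within $\sqrt r$ of zero, or some $\|X_i\|+1$ exceeds $r^{-1/2}$. This has probability at most $\mathrm{poly}(k)\sqrt r$. The Lipschitz continuity of $\ell'$ and the Cauchy–Schwarz inequality give

$$
\|\nabla L(\theta')-\nabla L(\theta_t)\|\le\mathrm{poly}(k)\,r^{1/4}.
$$

A step has length at most $\mathrm{poly}(k)\eta$, and $\langle\nabla L(\theta_t),\theta_{t+1}-\theta_t\rangle\le\mathrm{poly}(k)\eta^3$. Integrating along the step proves the lemma. ∎

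### A.2.5 Conclusion: proof of Theorem 1

Let $t_*$ be the first time at which $L(\theta_t)\le6\varepsilon$, or infinity if there is none. Let $c_t=\langle\mathbf w_t,\mathbf w_\star\rangle$ and $\chi_t=\|\mathbf w_t-c_t\mathbf w_\star\|/c_t$. We prove by induction that, for $1\le t\le\min\{t_*,T\}$,

- **(a)** $c_t>0$ and $\chi_t\le C(\eta+t\eta^2)$;
- **(b)** $\|\theta_t-\theta^\star\|_*^2\le\|\theta^\star\|_*^2-t\eta\varepsilon$;
- **(c)** $-1\le\tau_t\le\bar h$.

At $t=1$, Lemma 1 gives (a) and (c). It also gives

$$
\|\theta_1-\theta^\star\|_*^2\le\|\theta^\star\|_*^2-\eta\alpha(\mu-\bar h)+\mathrm{poly}(k)\eta^2,
$$

which implies (b). Now assume all three hold at some $t<\min\{t_*,T\}$.

*Consequences of the hypotheses.* By (a), $\|u-\mathbf w_\star\|\le\mathrm{poly}(k)\eta$, so $m\ge\mu-1/k$.

By (b), $|b_t+\alpha\bar h|\le\alpha(\bar h+1)$, so $|b_t|\le3\alpha h$. In particular, $a\le3\alpha$ whenever $\tau_t\ge h$.

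If $t\ge t_1$, then (b) gives $\|\theta_t\|_*\ge k^{-3}\varepsilon/(2\|\theta^\star\|_*)$. By (c), $|b_t|\le\|\mathbf w_t\|$. Therefore

$$
\|\mathbf w_t\|\ge1/\mathrm{poly}(k)\qquad(t\ge t_1).\tag{9}
$$

*Step for (a).* By (4), up to an error of norm at most $\eta^3$,

$$
\mathbf w_{t+1}=\gamma\,\mathbf w_t+\eta\,\mathbb E[\psi S'(V)]\,\mathbf w_\star,\qquad
\gamma=1+\eta\,\frac{\sigma\mathbb E[\psi G]-\rho\,\mathbb E[\psi S'(V)]}{\|\mathbf w_t\|}.
$$

We have $\gamma\ge1/2$ and $c_t\ge\eta/4$, by Lemma 1 if $t<t_1$ and by (9) otherwise. The added multiple of $\mathbf w_\star$ is nonnegative. Hence $c_{t+1}>0$ and

$$
\chi_{t+1}\le\frac{\gamma c_t\chi_t+\eta^3}{\gamma c_t-\eta^3}\le\chi_t+C\eta^2.
$$

*Step for (b).* The norm $\|\cdot\|_*$ matches the two learning rates, so

$$
\|\theta_{t+1}-\theta^\star\|_*^2\le\|\theta_t-\theta^\star\|_*^2-2\eta\langle\nabla L(\theta_t),\theta_t-\theta^\star\rangle+\mathrm{poly}(k)\eta^2.
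$$

Since $\|\hat\theta-\theta^\star\|\le\mathrm{poly}(k)\eta$, Lemma 2 bounds the inner product below by $4\varepsilon-\mathrm{poly}(k)\eta$. This proves (b) at $t+1$.

*Step for (c).* Expanding (b) at $t+1$ gives $\mu c_{t+1}-k\bar h\,b_{t+1}\ge0$. As $\mu^2\le k$, this implies $b_{t+1}\le\sigma\|\mathbf w_{t+1}\|$, that is, $\tau_{t+1}\ge-1$.

For the upper bound, use Lemma 1 if $t<t_1$. Otherwise (9) shows that $\tau$ changes by at most $\mathrm{poly}(k)\eta<1/k$, which settles the case $\tau_t<h$. If $h\le\tau_t\le\bar h$, Lemma 3 and (4) give

$$
b_{t+1}\ge b_t,\qquad\|\mathbf w_{t+1}\|\ge\langle\mathbf w_{t+1},u\rangle\ge\|\mathbf w_t\|,
$$

because the mini-batch error $\eta^2$ is smaller than $\sigma\varepsilon/\log k$. Since $b_t<0$, we obtain $\tau_{t+1}\le\tau_t$. This completes the induction.

We have $T\eta\varepsilon\ge k^2>\|\theta^\star\|_*^2$, so (b) forces $t_*<T$. Applying Lemma 4 successively from $t_*$ gives

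$$
L(\theta_T)\le6\varepsilon+\mathrm{poly}(k)\eta^{1/4}\le7\varepsilon.
$$

Finally, $\Pr[yf_T\le0]\le L(\theta_T)/\log2$. ∎

## A.3 Proof of Theorem 2

Under $\mathcal D_1$ with a uniform position, the likelihood of $y$ is proportional to $\sum_i\exp(y\mu^2\langle\mathbf w_\star,X_i\rangle)$. The Bayes rule is therefore the sign of $\sum_i\sinh(\mu^2\langle\mathbf w_\star,X_i\rangle)$.

Both this rule and every network have a margin of the form

$$
g(V)+\sum_{i=1}^kg(Z_i),\qquad V=m+\nu Z_0,\quad m\le\mu,
$$

with $g$ odd and nondecreasing. Increasing $m$ cannot increase the error, so we take $m=\mu$.

Condition on $V$ and all the $|Z_i|$. Suppose $\max_i|Z_i|\ge V$. With probability $1/2$ the maximizing $Z_i$ is negative, and then $g(V)+g(Z_i)\le0$. The remaining sum is symmetric, so the conditional error is at least $1/4$. Thus, for every $x\ge0$,

$$
\mathrm{OPT}_\nu\ge\tfrac18\Pr[V\le x]\,\min\{1,k\Phi(-x)\}.\tag{10}
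$$

*Parts 1 and 3.* Define $h_1$ by $k\Phi(-h_1)=1$. The bounds $\phi(x)/(1+x)\le\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ give

$$
0\le h_0-h_1=O\big(\log\log k/\sqrt{\log k}\big).
$$

If $\mu>(A+2)h_0$, then $B_\nu\le k^{-A}$. Otherwise apply (10) with

- $x=\mu$ if $\nu=0$;
- $x=h_1$ if $\nu=1$ and $\mu\le2h_0$;
- $x=\mu/2$ if $\nu=1$ and $\mu>2h_0$.

In each case the Gaussian tail bound gives $\mathrm{OPT}_\nu\ge B_\nu/(\log k)^C$. In the second case we use $(\mu-h_1)_+^2-(\mu-h_0)_+^2=O(\log\log k)$. This proves part 1. Part 3 follows from $\mathrm{OPT}_1\ge\Phi(h_1-\mu)/8$, since both $h_0$ and $h_1$ equal $\sqrt{2\log k}+o(1)$.

*Part 2.* The number $J$ of indices $i\ge1$ with $|Z_i|\ge|V|$ tends to infinity in probability. If $g(V)=0$, the conditional error is exactly $1/2$.

Otherwise we use the Littlewood–Offord inequality [Erdős, 1945]: a sum with independent uniform signs and at least $J$ coefficients of magnitude at least $r>0$ lies in $[-r,r]$ with probability $O(J^{-1/2})$. With $r=|g(V)|$, symmetry shows that the conditional error is at least $1/2-O(J^{-1/2})$. ∎

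# B Full proofs for Section 5

The local notation of Appendix A is not used here. We show that a patch feature which is small on almost all noise patches is also small on most signal patches. The sum over noise patches then hides the signal.

## B.1 Notation and standard facts

Put $\delta=k^{-1/10}$ and $\Lambda=\delta^{-0.01}$, and define

$$
v_0=2(\mu+\sqrt{\log k}),\quad\omega=v_0+\log^2k,\quad q=2+\frac{\mu^2}{\log k},\quad D=\Big\lfloor\frac{c_1\log k}{\log q}\Big\rfloor.
$$

We first choose a small absolute constant $c_1$, and then choose $c$ small in terms of $c_1$ and $A$. Since $\mu\le k^c$, we may assume that $D$ exceeds any required constant depending on $A$. Also $D=O(\log k)$ and $v_0^2/D\le16q\log q/c_1$. The choices therefore ensure, for each absolute constant $C$ used below,

$$
\big(C(1+v_0^2/D)\big)^D\le\Lambda,\qquad C\omega^4\le\Lambda,\qquad\omega\le d^{1/16}.\tag{11}
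$$

For the first inequality, note that the logarithm of its left side is $O(c_1\log(C/c_1))\log k$.

Fix unit vectors $u_1,\dots,u_M$ with

$$
M\le d^{D/100},\qquad|\langle u_i,u_j\rangle|\le d^{-1/3}\ \ (i\ne j),\qquad|\langle u_j,\mathbf w_\star\rangle|\le d^{-1/3}.\tag{12}
$$

Until Section B.4, $x$ is uniform on the sphere of radius $\sqrt d$, and $z_j=\langle u_j,x\rangle$ has density $\varphi$. We write $\Pr_v$ and $\mathbb E_v$ for conditioning on $\langle\mathbf w_\star,x\rangle=v$.

Let $\mathcal P$ be the polynomials of degree at most $D$ on the sphere. Let $\mathcal V_j$ be the functions

$$
F(x)=a_0(z_j)+\langle\mathbf a(z_j),x\rangle,\qquad\mathbf a(z_j)\perp u_j,
$$

with arbitrary Borel coefficients. For such a function, define

$$
[F]^2=\mathbb E[F^2\mid z_j]=a_0(z_j)^2+\|\mathbf a(z_j)\|^2\,\frac{d-z_j^2}{d-1}.
$$

We use two published inequalities.

**Reverse Hölder inequality** [Duoandikoetxea, 1987]. A spherical harmonic $Y$ of degree $l$ satisfies $\|Y\|_4\le3^{l/2}\|Y\|_2$. Summing over degrees and applying the Paley–Zygmund inequality, every polynomial $p$ of degree at most $l$ on a sphere satisfies

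$$
\|p\|_4\le2^l\|p\|_2,\qquad\Pr\big[|p|\ge\|p\|_2/2\big]\ge\tfrac9{16}16^{-l}.\tag{13}
$$

**Kolmogorov–Rogozin inequality** [Rogozin, 1961]. Let $Q(W;r)$ be the largest probability that $W$ lies in an interval of length $r$. For i.i.d. $W_i$ and $R\ge r>0$,

$$
Q\Big(\sum_{i=1}^kW_i;R\Big)\le\frac{CR}{r\sqrt{k(1-Q(W_1;r))}}.\tag{14}
$$

## B.2 A truncated decomposition

**Lemma 5.** *For $F\in\mathcal V_j$, the minimum of $\mathbb E\min\{[F-P]^2,1\}$ over $P\in\mathcal V_j\cap\mathcal P$ is attained. For a minimizer, the function $s=(F-P)\mathbf 1\{[F-P]<1\}$ is orthogonal to $\mathcal P$.*

*Proof.* The objective is continuous and at most one. For $P\ne0$, the function $[P]^2$ is a nonzero polynomial in $z_j$. So any sequence with $\|P\|_2\to\infty$ has a subsequence along which $[P]\to\infty$ almost surely, and the objective tends to one. Hence the minimum is attained.

For $P'\in\mathcal V_j\cap\mathcal P$, the objective at $P+P'$ is at most

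$$
\mathbb E\big[(F-P-P')^2;[F-P]<1\big]+\Pr\big[[F-P]\ge1\big],
$$

with equality at $P'=0$. This quadratic is therefore minimized at zero, so $\mathbb E[sP']=0$.

It remains to extend this to all of $\mathcal P$. Write $x=z_ju_j+x^\perp$, and project a monomial $z_j^e(x^\perp)^\gamma$, for each fixed $z_j$, onto the affine functions of $x^\perp$. If $|\gamma|$ is even, the result is a multiple of $z_j^e(d-z_j^2)^{|\gamma|/2}$. If $|\gamma|$ is odd, it is $z_j^e(d-z_j^2)^{(|\gamma|-1)/2}$ times a fixed linear form in $x^\perp$. So this projection maps $\mathcal P$ into $\mathcal V_j\cap\mathcal P$. It preserves inner products with $s$, which proves the claim. ∎

Given $F_j\in\mathcal V_j$ and minimizers $P_j$, set

$$
R_j=F_j-P_j,\qquad\mathcal E_j=\{[R_j]\ge1\},\qquad s_j=R_j\mathbf 1_{\mathcal E_j^c},
$$

$$
p=\sum_jP_j,\qquad U=\sum_js_j,\qquad Y=\sum_j\mathbf 1_{\mathcal E_j},\qquad\Theta=\sum_j\big(\mathbb Es_j^2+\Pr[\mathcal E_j]\big).
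$$

Thus $\Theta$ is the sum of the minimum values, and

$$
\sum_jF_j=p+U+\sum_jR_j\mathbf 1_{\mathcal E_j}.\tag{15}
$$

**Lemma 6.** *Suppose $\Theta\le\delta$. Under $\mathbb E$, and under each $\mathbb E_v$ with $|v|\le\omega$, the expectations of $Y$, $U^2$ and $U^4$ are at most $\Lambda\delta$. Those of $Y(Y-1)$ and $U^2Y$ are at most $\Lambda\delta^2$. Also,*

$$
\Big|\mathbb EU^2-\sum_j\mathbb Es_j^2\Big|\le1/k.
$$

*Proof.* Call an error *negligible* if it is $o(1/k)$ after multiplication by $M^4$. The quantities

$$
d^{C-D/16},\qquad d^{O(D)}e^{-\Omega(d^{1/8})},\qquad d^Ce^{-\Omega(\omega^2)}
$$

are negligible, since $D$ is large and $D\log d=O_A(\log^2k)$. Note that $|s_j|\le1+\sqrt d$. Fix $|v|\le\omega$.

*Joint densities.* Take $l\le4$ distinct indices, labeled $1,\dots,l$. The Gram matrix of $u_1,\dots,u_l,\mathbf w_\star$ is $\Sigma=I+O(d^{-1/3})$. The projections $\zeta=(z_1,\dots,z_l,v)$ have density

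$$
c_{d,l}(\det\Sigma)^{-1/2}\big(1-\zeta^\top\Sigma^{-1}\zeta/d\big)_+^{(d-l-3)/2},\qquad c_{d,l}\to(2\pi)^{-(l+1)/2}.
$$

Write the density of $(z_1,\dots,z_l)$ under $\Pr_v$ as $J(z)\prod_i\varphi(z_i)$. The formula extends $J$ holomorphically to complex $|z_i|\le d^{1/8}$, where

$$
\log J=o(1)+O(d^{-1/3}\|\zeta\|^2)+O(\|\zeta\|^4/d)=o(1).
$$

So $|J|\le2$ there. The real box $\mathcal B=\{|z_i|\le d^{1/16}\text{ for all }i\le l\}$ has $\Pr_v$-probability $1-e^{-\Omega(d^{1/8})}$.

*Terms with an isolated index.* Let $W$ be a product of at most three factors $s_j$ or $\mathbf 1_{\mathcal E_j}$, all with $j\ne1$. We claim that $\mathbb E_v[s_1W]$ is negligible.

Write $s_1=a_0(z_1)+\sum_ia_i(z_1)x_i$. Apply Lemma 5 to polynomials in $z_1$, and to their products with a coordinate of $x^\perp$. This shows that each function

$$
\tilde a_i(z)=(1-z^2/d)\,a_i(z),\qquad0\le i\le d,
$$

is orthogonal in $L^2(\varphi)$ to polynomials of degree at most $D-2$. Since $[s_1]\le1$, we also have $|\tilde a_i|\le1$.

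Restricting to $\mathcal B$ has negligible cost. There, $s_1W$ is a sum of at most $(d+1)^4$ terms $a_i(z_1)\,b(z_2,\dots,z_l)\,x^\gamma$, with $|b|\le8$ and $|\gamma|\le4$.

Given $\zeta$, the vector $x$ is uniform on a sphere whose center is linear in $\zeta$ and whose squared radius is quadratic in $\zeta$. Hence $\Pi(z)=\mathbb E_v[x^\gamma\mid z]$ is a polynomial of degree at most four. It is bounded by $d^2$ on $\mathcal B$, so its coefficients are $O(d^2)$. Each term contributes

$$
\int_{\mathcal B}\tilde a_i(z_1)\,b(z_2,\dots,z_l)\,\Pi(z)\,\frac{J(z)}{1-z_1^2/d}\prod_{r=1}^l\varphi(z_r)\,dz.
$$

Replace $J/(1-z_1^2/d)$ by its Taylor polynomial in $z_1$ of degree $D-6$. By Cauchy's estimate, the error on $\mathcal B$ is $O(d^{-(D-5)/16})$. Extending the $z_1$ integral to $[-\sqrt d,\sqrt d]$ then costs $d^{O(D)}e^{-\Omega(d^{1/8})}$. The extended integral is zero by orthogonality. This proves the claim.

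*The other terms.* Given $z_j$ and $v$, the projection of $x$ onto the span of $u_j$ and $\mathbf w_\star$ has norm $O(|z_j|+|v|)$. The rest of $x$ is uniform on a sphere and is sub-Gaussian with an absolute constant. Thus $|s_j|\le C\omega[s_j]$, except with $\Pr_v$-probability $e^{-\Omega(\omega^2)}$.

Write $e_j=\mathbb Es_j^2$ and $\pi_j=\Pr[\mathcal E_j]$. We use $[s_j]\le1$, and $J\le2$ on $\mathcal B$. Up to negligible errors, for $i\ne j$,

$$
\mathbb E_vs_j^2,\ \mathbb E_vs_j^4\le C\omega^4e_j,\qquad\Pr\nolimits_v[\mathcal E_j]\le2\pi_j,
$$

$$
\mathbb E_v[s_i^2s_j^2]\le C\omega^4e_ie_j,\quad
\mathbb E_v[s_i^2\mathbf 1_{\mathcal E_j}]\le C\omega^2e_i\pi_j,\quad
\Pr\nolimits_v[\mathcal E_i\cap\mathcal E_j]\le2\pi_i\pi_j.
$$

Expand the five quantities in the lemma. Every term is listed above, has an isolated index, or vanishes because $s_j\mathbf 1_{\mathcal E_j}=0$. Summing and applying (11) proves the conditional bounds.

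The range $|v|>\omega$ has probability $e^{-\Omega(\omega^2)}$. Averaging over $v$ therefore gives the unconditional bounds, and shows that $\mathbb E[s_is_j]$ is negligible for $i\ne j$. ∎

## B.3 Small on noise implies small on signal

**Lemma 7.** *Let $g=\sum_jF_j$ with $F_j\in\mathcal V_j$. If $\Pr[|g|>\delta]\le\delta^2$, then $\Pr_v[|g|>1]\le\sqrt\delta$ for every $|v|\le v_0$.*

*Proof.* In Steps 1–3 we assume $\Theta\le\delta$. Step 4 removes this assumption.

*Step 1: the polynomial is small.* By (15) and Lemma 6,

$$
\Pr[|p|>2\delta^{0.45}]\le\Pr[Y\ge1]+\delta^2+\Pr[|U|>\delta^{0.45}]\le2\delta^{0.09}.
$$

By (11), this is less than $\frac9{16}16^{-D}$. Thus (13) gives

$$
\|p\|_2\le4\delta^{0.45},\qquad\|p\|_4\le\delta^{0.4}.\tag{16}
$$

*Step 2: large remainders are rare.* Let $Y'$ count the indices for which $\mathcal E_j$ occurs and $|R_j|\ge1/2$. Given $z_j$, the function $R_j$ is affine on a sphere. So (13) gives $\mathbb EY'\ge\mathbb EY/30$. Pointwise,

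$$
Y'\le\mathbf 1\{|g|>\delta\}+\mathbf 1\{|p|>1/8\}+64U^2Y+Y(Y-1).
$$

This is clear if $Y\ge2$ or $Y'=0$. If $Y=Y'=1$ and $|p|,|U|\le1/8$, then (15) gives $|g|\ge1/4>\delta$. Taking expectations, and using (16) and Lemma 6, we obtain $\mathbb EY=O(\delta^{1.6})$.

*Step 3: bounded remainders are small.* By Lemma 5, $\mathbb E[pU]=0$. We have $|p+U|\le\delta$ outside the event $\{Y\ge1\}\cup\{|g|>\delta\}$, whose probability is $O(\delta^{1.6})$. Hölder's inequality gives

$$
\mathbb EU^2=\mathbb E[(p+U)U]\le\delta\|U\|_2+O(\delta^{0.8})\,\|p+U\|_4\|U\|_4=O(\Lambda\delta^{1.3}).
$$

Together with Step 2 and Lemma 6, this yields $\Theta=O(\delta^{1.29})<\delta$.

*Step 4: continuity in the scale.* Let $\Theta(\lambda)$ be the value of $\Theta$ for the functions $F_j/\lambda$. Then

$$
\Theta(\lambda)=\sum_j\min_P\mathbb E\min\{[F_j-P]^2/\lambda^2,1\}.
$$

This is nonincreasing and $\lambda^2\Theta(\lambda)$ is nondecreasing, so it is continuous. It tends to zero as $\lambda\to\infty$.

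If $\Theta(1)>\delta$, then $\Theta(\lambda)=\delta$ for some $\lambda>1$. But $g/\lambda$ also satisfies the hypothesis of the lemma, which contradicts Step 3. Hence $\Theta(1)\le\delta$, and (16) holds.

*Step 5: conditioning on $v$.* The function $\Pi(v)=\mathbb E_vp^2$ is a polynomial of degree at most $2D$. It is nonnegative on $[-\sqrt d,\sqrt d]$, and $\int\Pi\varphi=\|p\|_2^2$.

On $I=[-\sqrt D,\sqrt D]$ we have $\varphi\ge e^{-D}/C$. By Markov's inequality for polynomial derivatives, $\max_I\Pi$ is at most $CD^2$ times the average of $\Pi$ on $I$. So $\max_I\Pi\le C^D\|p\|_2^2$. Outside $I$, Chebyshev's growth bound gives $|\Pi(v)|\le(2|v|/\sqrt D)^{2D}\max_I\Pi$.

By (11) and (16), $\Pi(v)\le16\Lambda\delta^{0.9}$ for $|v|\le v_0$. Finally, (15) and Lemma 6 give

$$
\Pr\nolimits_v[|g|>1]\le\mathbb E_vY+4\,\mathbb E_vU^2+4\,\mathbb E_vp^2\le\sqrt\delta.\qquad∎
$$

## B.4 Conclusion: proof of Theorem 3

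Divide every patch by $\sigma$. A noise patch is now a standard Gaussian vector $\xi$, and the signal patch is $x_\star=\xi_0+y\mu\mathbf w_\star$.

**Reduction to ridge functions.** Both (2) and (3) can be written as $F(X)=\sum_ig(X_i)$, where

$$
g(x)=\sum_j\Big(a_{j,0}(\langle u_j,x\rangle,\|x\|)+\big\langle\mathbf a_j(\langle u_j,x\rangle,\|x\|),\,x\big\rangle\Big).\tag{17}
$$

In (2), the $u_j$ are the normalized initial filters. In (3), they are the normalized training patches, $k+1$ per example. In either case there are at most $d^{D/100}$ directions, by the choice of $c$.

A uniform unit vector has inner product exceeding $d^{-1/3}/2$ in absolute value with a fixed unit vector with probability at most $2e^{-d^{1/3}/8}$. When $\|\xi_0\|\ge\sqrt d/2$, the direction of a signal patch differs from $\xi_0/\|\xi_0\|$ by at most $4\mu/\sqrt d=o(d^{-1/3})$. A union bound gives (12) with probability at least $1-e^{-k^c}$.

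Fix such directions and any $g$ of the form (17). At each fixed radius, after rescaling to the sphere of radius $\sqrt d$, the function $g$ lies in $\sum_j\mathcal V_j$.

**The signal contribution.** Subtract a median of $g(\xi)$ from $g$, and call the result $g_0$. Let $\lambda\ge0$ be the smallest number with $\Pr[|g_0(\xi)|>\lambda]\le\delta^3$.

Call a radius $r$ *bad* if $\Pr[|g_0(\xi)|>\lambda\mid\|\xi\|=r]>\delta^2$. By Markov's inequality, $\|\xi\|$ is bad with probability at most $\delta$.

The laws of $\|\xi\|^2$ and $\|x_\star\|^2$ are those of $\chi^2_{d-1}+Z^2$ and $\chi^2_{d-1}+(Z+\mu)^2$. The $\chi^2_{d-1}$ density is unimodal with maximum $O(d^{-1/2})$. Their total variation distance is therefore $O((1+\mu^2)/\sqrt d)$.

Let $v=\sqrt d\,\langle\mathbf w_\star,x_\star\rangle/\|x_\star\|$. Then $|v|\le v_0$ except with probability $2k^{-1/2}+e^{-\Omega(d)}$. Given $\|x_\star\|$ and $v$, the rescaled signal patch has law $\Pr_v$.

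At each radius that is not bad, apply Lemma 7 to $\delta g_0/\lambda'$ with $\lambda'>\lambda$, and let $\lambda'\downarrow\lambda$. We obtain

$$
\Pr\big[|g_0(x_\star)|>\lambda/\delta\big]\le2\sqrt\delta+O\big((1+\mu^2)/\sqrt d\big).\tag{18}
$$

**The noise contribution.** Write $F=g_0(x_\star)+W$. Here $W$ is a constant plus the sum of $g_0$ over the $k$ noise patches. It is independent of $y$, so its sign has error exactly $1/2$.

If $\lambda=0$, then $F=W$ outside the event in (18).

If $\lambda>0$, then $\Pr[|g_0(\xi)|\ge\lambda]\ge\delta^3$. An interval of length $\lambda/2$ that contains zero misses these values. An interval that excludes zero has probability at most $1/2$, because zero is a median. Hence $Q(g_0(\xi);\lambda/2)\le1-\delta^3$, and (14) gives

$$
\Pr[|W|\le\lambda/\delta]\le\frac C{\delta\sqrt{k\delta^3}}=Ck^{-1/4}.
$$

Outside this event and the event in (18), $F$ and $W$ have the same sign. In both cases,

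$$
\mathrm{err}(F)\ge\frac12-O\Big(k^{-1/20}+\frac{1+\mu^2}{\sqrt d}\Big)\ge\frac12-k^{-c}.\qquad∎
$$
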